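# Sharp lower bounds for local polynomial plug-in classification rules under a margin condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kohler and Krzyżak obtained fast rates for local averaging classifiers with smoothness $p\le1$, without assuming that the feature vector has a bounded density. We determine how far local least squares fits of degree $\ell\ge1$, with compactly supported kernels, extend these results to $1<p\le\ell+1$ in dimension $d\ge2$. Let $\alpha$ be the margin exponent. Over distributions with an arbitrary density on the unit cube, the best rate exponent attainable with label-independent local bandwidths is

$$\min\Big\{\frac{p(1+\alpha)}{p(2+\alpha)+d},\ \ \frac{1+\alpha}{2+\alpha}\cdot\frac{2p+\alpha}{2p+\alpha+d-1},\ \ \frac{2p}{2p+d-1}\Big\}.$$

The first term is the minimax exponent, and the last shows that no margin condition brings these rules close to the rate $n^{-1}$. For deterministic global bandwidths tending to zero we find the exact rates in three classes: arbitrary designs (except for local linear fits in the plane), designs with a density, and designs with a density bounded away from zero (for $\alpha\le1$). All three rates are polynomially suboptimal.

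*Key words and phrases:* classification, local polynomial estimate, lower bound, margin condition, variable bandwidth.

## 1 Introduction

Consider a pair $(X,Y)$ with values in $[0,1]^d\times\{0,1\}$ and independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of it. Write $\mu$ for the law of $X$, and put

$$m(x)=\mathbf P\{Y=1\mid X=x\},\qquad g=m-\tfrac12 .$$

An estimate $m_n$ of $m$ yields the plug-in rule $f_n=1_{\{m_n>1/2\}}$. Its excess risk over the Bayes rule $f^*=1_{\{g>0\}}$ is

$$\mathcal E(f_n)=\mathbf P\{f_n(X)\ne Y\}-\mathbf P\{f^*(X)\ne Y\}=2\,\mathbf E\big\{|g(X)|\,1_{\{f_n(X)\ne f^*(X)\}}\big\}\tag{1}$$

(Devroye, Györfi and Lugosi (1996), Theorem 2.2).

Suppose that $m$ has smoothness $p$ and satisfies the margin condition

$$\mu\{0<|g|\le t\}\le c\,t^\alpha\qquad(t>0).\tag{2}$$

Audibert and Tsybakov (2007) established three rates in this setting. First, every regression estimate with the optimal $L_2$ rate gives an excess risk of order at most

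$$n^{-\frac{1+\alpha}{2+\alpha}\cdot\frac{2p}{2p+d}} .\tag{3}$$

Second, the minimax rate, attained by empirical risk minimization over a net, is

$$n^{-\gamma^*},\qquad \gamma^*=\frac{p(1+\alpha)}{p(2+\alpha)+d}\tag{4}$$

(their Theorems 4.1 and 4.2). Third, if $\mu$ has a density bounded away from zero and infinity on a regular support, the local polynomial plug-in rule attains

$$n^{-\frac{p(1+\alpha)}{2p+d}}\tag{5}$$

(their Theorem 3.3).

For $p\le1$, Kohler and Krzyżak (2007) showed that kernel, partitioning and nearest neighbor rules need less. With no condition on $\mu$ they obtained the exponent $p(1+\alpha)/(p(3+\alpha)+d)$, which improves on (3) for large $\alpha$ and tends to one as $\alpha\to\infty$. They also obtained (5) without an upper bound on the density. Their nearest neighbor bounds contain logarithmic factors. Local averaging under weak design conditions has since been studied by Chaudhuri and Dasgupta (2014), Gadat, Klein and Marteau (2016), Blaschzyk and Steinwart (2018), Zhao and Lai (2021) and Csáji et al. (2023).

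These rules fit a constant locally. The standard way to exploit smoothness $p>1$ is to fit a polynomial instead. Such fits adapt well to regular designs (Fan (1992)), so one might expect the conclusions of Kohler and Krzyżak to carry over. We show that they do not when $d\ge2$. Under the assumptions of Section 2, the following holds for fits of a fixed degree $\ell\ge1$ and $1<p\le \ell+1$.

* No label-independent local bandwidth gives an exponent above $2p/(2p+d-1)$, however large $\alpha$ is. This covers nearest neighbor bandwidths. For designs with a density we determine the best exponent for every $\alpha$.
* For arbitrary designs and a global bandwidth, (3) is the exact rate when $\alpha\le2p-2$ and $(d,\ell)\ne(2,1)$.
* For $\alpha\le1$ and a global bandwidth, (5) fails once the upper bound on the density is dropped.

It is well known that sparse designs inflate the variance of local polynomial estimates (Seifert and Gasser (1996)). Our examples instead use an excess of data near an algebraic hypersurface, which amplifies the bias. They rest on the classical fact that multivariate interpolation can degenerate at distinct nodes (Mairhuber (1956)). The margin condition limits how much mass can be placed in this way near the decision boundary, and this interaction determines the exponents. To our knowledge these exponents have not been found before.

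Section 2 states the results and Section 3 contains the proofs.

## 2 Main results

Throughout, $d\ge2$, $\ell\ge1$, $1<p\le\ell+1$ and $\alpha>0$. Let $\mathcal P$ be the class of distributions satisfying the conditions of Kohler and Krzyżak, with smoothness now above one:

**(A1)** $\mathbf E\{|g(X)|\,1_{\{|g(X)|\le t\}}\}\le\bar c\,t^{1+\alpha}$ for all $t>0$.

**(A2)** $X\in[0,1]^d$ almost surely.

**(A3)** $m:[0,1]^d\to[0,1]$ is $(p,C)$-smooth: its partial derivatives of order $k=\lceil p\rceil-1$ are Hölder continuous with exponent $p-k$ and constant $C$.

Summation over dyadic levels shows that (A1) and (2) are equivalent up to the constant. We assume that $C$ and $\bar c$ exceed a number depending only on $d,\ell,p,\alpha$. Let $\mathcal P_{ac}\subset\mathcal P$ be the subclass where $\mu$ has a Lebesgue density. Let $\mathcal P_+\subset\mathcal P_{ac}$ be the subclass where this density is at least $1/4$ on $[0,1]^d$.

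Let $\Pi$ be the space of polynomials of total degree at most $\ell$, and let $D=\dim\Pi$. The local polynomial estimate is $m_n(x)=\hat P_x(x)$, where

$$\hat P_x\in\arg\min_{P\in\Pi}\sum_{i=1}^nK_h(x,X_i)\,(Y_i-P(X_i))^2 .$$

We consider two versions.

* For the *kernel rule*, $K_h(x,z)=K((z-x)/h)$, where $b\,1_{\{\|u\|\le b\}}\le K(u)\le1_{\{\|u\|\le1\}}$ for some $b\in(0,1]$.
* For the *partitioning rule*, $[0,1]^d$ is divided into $\lceil\sqrt d/h\rceil^d$ congruent cubes, and $K_h(x,z)$ indicates that $x$ and $z$ lie in the same cube.

We call $\{z:K_h(x,z)>0\}$ the *window* at $x$. Let $N_h(x)$ be the number of sample points in it, and put

$$\lambda_h(x)=\min\Big\{\sum_{i=1}^nK_h(x,X_i)P(X_i)^2:\ P\in\Pi,\ P(x)=1\Big\}.$$

The value $\hat P_x(x)$ is unique exactly when $\lambda_h(x)>0$. Otherwise $m_n(x)$ may be defined by any convention that returns $0$ when no label in the window equals $1$. Examples are the value $0$, a fit of lower degree, and the minimum norm solution.

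We begin with local bandwidths. Define

$$\gamma_1=\frac{1+\alpha}{2+\alpha}\cdot\frac{2p+\alpha}{2p+\alpha+d-1},\qquad\gamma_2=\frac{2p}{2p+d-1},\qquad\gamma_{\rm loc}=\min\{\gamma^*,\gamma_1,\gamma_2\}.$$

**Theorem 1.** *Let $f_n$ be the kernel rule with a measurable bandwidth $h=H_n(x,X_1,\dots,X_n)>0$.*

*a) There is $c>0$ such that, for all large $n$ and every choice of $H_n$,*

$$\sup_{\mathcal P_{ac}}\mathcal E(f_n)\ge c\,n^{-\gamma_{\rm loc}}.$$

*The lower bound $c\,n^{-\min\{\gamma_1,\gamma_2\}}$ also holds for bandwidths $H_n\le1/4$ that depend in addition on the true distribution or on an independent labelled sample.*

*b) Let $H_n$ minimize*

$$\Delta_h(x)=\frac{1+h^{2p}N_h(x)}{\lambda_h(x)}\qquad\text{over }h\in\{2^{-j}:0\le j\le n\}.$$

*Then for every $\varepsilon>0$,*

$$\sup_{\mathcal P_{ac}}\mathcal E(f_n)=O(n^{-\gamma_{\rm loc}+\varepsilon}).$$

The bandwidth in b) does not depend on $\alpha$.

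We turn to global bandwidths. Call $\gamma$ the *exact global exponent* of a rule on a class if two conditions hold:

* some deterministic sequence $h_n\to0$ gives a worst-case excess risk $O(n^{-\gamma})$;
* every such sequence gives a worst-case excess risk of at least $c\,n^{-\gamma}$ for all large $n$, with $c>0$.

Put

$$q_0=\max\Big\{1,\frac{2p}{2+\alpha}\Big\},\qquad q_1=\frac{2p+\alpha}{2+\alpha},\qquad q_2=\max\Big\{q_1,\ p-\frac{d-\alpha}2\Big\}.$$

Then $1\le q_0<q_1<p$, and $q_2<p$ if $\alpha\le1$.

**Theorem 2.** *For the kernel rule and the partitioning rule, the exact global exponent is given by*

$$\frac1\gamma=\frac{2+\alpha}{1+\alpha}+\frac dB,\qquad B=\min\{2p,\ (1+\alpha)q\}.$$

*Here $q=q_1$ on $\mathcal P_{ac}$, and $q=q_0$ on $\mathcal P$ provided that $(d,\ell)\ne(2,1)$.*

A lower bound on the density does not remove the loss.

**Theorem 3.** *Let $\alpha\le1$. For both rules the exact global exponent on $\mathcal P_+$ is*

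$$\frac{q_2(1+\alpha)}{2q_2+d}.$$

The last result shows that these losses are caused by the least squares fit. For $x$ in a cube $I$ of the partition above, let $\tilde m_n(x)=\sum_{i:X_i\in I}w_iY_i$, where $w$ minimizes $\sum w_i^2$ subject to

$$\sum w_iP(X_i)=P(x)\quad(P\in\Pi),\qquad\sum|w_i|\le\Gamma .$$

Put $\tilde m_n(x)=0$ if no such $w$ exists. Without the second constraint this is the partitioning estimate.

**Theorem 4.** *Let $\Gamma=\Gamma(d,\ell)$ be large enough. With $h=n^{-1/(p(2+\alpha)+d)}$, the plug-in rule based on $\tilde m_n$ attains (4) uniformly on $\mathcal P$. With $h=n^{-1/(2p+d)}$, it attains (5) uniformly on $\mathcal P_+$.*

**Remark 1.** Label-independent local bandwidths reach the minimax exponent on $\mathcal P_{ac}$ if and only if

$$\alpha\,(p(d-1)-d)\le2p\qquad\text{and}\qquad(1+\alpha)(d-1)\le2(p+d).$$

The example for $\gamma_2$ has $|g|$ bounded away from zero on the support of $\mu$, uniformly in $n$. Since (A3) implies a Lipschitz condition, Theorem 1 of Kohler and Krzyżak (2007) gives the Nadaraya–Watson rule the exponent $(1+\alpha)/(3+\alpha+d)$ on $\mathcal P$. For $(1+\alpha)(d-1)>2p(d+2)$ it therefore beats every rule covered by Theorem 1.

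**Remark 2.** For $\alpha<2p-1$ the two exponents in Theorem 2 differ. Thus the mere existence of a density, with no bound on it, changes the worst-case rate. The reason is that (A1) does not restrict the mass of $\{m=1/2\}$. For local linear kernel fits with $p=2$, $\alpha=1$ and $d\ge3$, the exponents are as follows.

| Class | Bandwidth | Local linear rule | Rule of Theorem 4 |
|---|---|---|---|
| $\mathcal P$ | global | $8/(12+3d)$ | $4/(6+d)$ |
| $\mathcal P_{ac}$ | global | $10/(15+3d)$ | $4/(6+d)$ |
| $\mathcal P_{ac}$ | local | $\min\{4/(6+d),\,10/(12+3d)\}$ | $4/(6+d)$ |
| $\mathcal P_+$ | global | $10/(10+3d)$ | $4/(4+d)$ |

In the third row the minimax exponent is reached exactly for $d\le6$.

**Remark 3.** The distributions in our lower bounds depend on $n$. The bounds do not cover anisotropic bandwidth matrices, a locally chosen degree, or bandwidths computed from the labels used in the fit. We do not determine the best exponent for local bandwidths on $\mathcal P$ or $\mathcal P_+$, although Theorem 1 a) applies to $\mathcal P$ by inclusion.

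## 3 Proofs

The letter $c$ denotes positive constants that may change from one occurrence to the next. They do not depend on $n$, $h$, the distribution, or the small parameter $\eta$ used in the lower bounds. The sample size is always assumed large. We write $S_{x,r}$ for the closed ball with center $x$ and radius $r$, and $e_1,\dots,e_d$ for the unit vectors.

For both rules the window at $x$ lies in $S_{x,h}$. For $h\le1$ there is a partition of $[0,1]^d$ into congruent cubes $I$, with side of order $h$, such that $K_h\ge b$ on $I\times I$. (Take $b=1$ for the partitioning rule.) We call these cubes *cells*.

### 3.1 Auxiliary results

Let $\mathcal L_t=\{t<|g|\le2t\}$. We use the peeling argument of Audibert and Tsybakov (2007). By (1) and (A1), for every $\delta>0$,

$$\mathcal E(f_n)\le c\,\delta^{1+\alpha}+4\sum_t t\,\mathbf P\{X\in\mathcal L_t,\ |m_n(X)-m(X)|>t\},\tag{6}$$

where $t$ runs through the *levels* $2^j\delta<1/2$, $j\ge0$.

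Suppose that $\lambda=\lambda_h(x)>0$. Let $P^*$ attain the minimum defining $\lambda$, and put $w_i=K_h(x,X_i)P^*(X_i)/\lambda$. The first order condition for $P^*$, the normal equations for $\hat P_x$, and $K_h\le1$ give

$$\sum w_iP(X_i)=P(x)\quad(P\in\Pi),\qquad m_n(x)=\sum w_iY_i,\qquad\|w\|^2\le1/\lambda .\tag{7}$$

Write $\hat m_n(x)=\sum w_im(X_i)$. Taylor's formula with the Cauchy–Schwarz inequality, and Hoeffding's inequality, yield

$$|\hat m_n(x)-m(x)|^2\le\frac{c\,h^{2p}N_h(x)}{\lambda},\qquad\mathbf P\{|m_n(x)-\hat m_n(x)|\ge t\mid X_1,\dots,X_n\}\le2e^{-2\lambda t^2}.\tag{8}$$

We also use that (A3) implies $\|\nabla g\|\le c$.

Put $X_{n+1}=X$. Let $N(I)$ count the points $X_1,\dots,X_{n+1}$ in a set $I$. Let $\lambda_h^{(i)}$ be $\lambda_h(X_i)$ computed from the other $n$ points. The first lemma is the usual leave-one-out leverage bound; compare Forster and Warmuth (2002).

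**Lemma 1.** *If $K_h\ge b$ on $I\times I$, then $\sum_{i:X_i\in I}(1+\lambda_h^{(i)})^{-1}\le D/b$.*

*Proof.* Let $H$ be the orthogonal projection onto $\{(P(X_j))_{X_j\in I}:P\in\Pi\}$. If $P(X_i)=1$, then

$$1\le H_{ii}\sum_{X_j\in I}P(X_j)^2\le \frac{H_{ii}}{b}\Big(1+\sum_{j\ne i}K_h(X_i,X_j)P(X_j)^2\Big).$$

Minimize over $P$ and use $\operatorname{tr}H\le D$. $\square$

**Lemma 2.** *There is $c_1$ with the following property. If $\mu$ has a density and $t\ge c_1r^p$, then $g\ne0$ $\mu$-almost everywhere on the $r$-neighborhood of $\mathcal L_t$.*

*Proof.* The gradient of a $C^1$ function vanishes Lebesgue-almost everywhere on its zero set. By iteration, all derivatives of $g$ of order at most $\lceil p\rceil-1$ vanish at almost every zero $z$. For such $z$ we have $|g|\le c_1r^p$ on $S_{z,r}\cap[0,1]^d$. $\square$

Our examples use the next lemma. It says that the rule errs if a polynomial of the wrong sign explains the regression function in the window well enough.

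**Lemma 3.** *Fix $x,X_1,\dots,X_n$ and $h$ such that $\lambda_h(x)>0$ or $N_h(x)<D$. Let $g_0,g_1$ be functions with $|g_0|+|g_1|\le1/4$. Suppose that $P\in\Pi$ satisfies $P(x)\le0$ and*

$$T:=\sum_{i:K_h(x,X_i)>0}(g_0(X_i)-P(X_i))^2\le\max\Big\{\frac1{256},\ \lambda_h(x)P(x)^2\Big\}.\tag{9}$$

*Then for at least one of the functions $m=\frac12+g_0\pm g_1$, the conditional probability that $f_n(x)=0$ is at least $4^{-D}$. If $g_1$ vanishes on the window, this holds for both.*

If $\mu$ has a density, then almost surely no nonzero element of $\Pi$ vanishes at $D$ of the sample points. The first hypothesis then holds for all $x$ and $h$.

*Proof.* If $\lambda_h(x)=0$, all labels in the window vanish with probability at least $4^{-D}$.

Otherwise choose the sign for which $\pm\sum w_ig_1(X_i)\le0$. By (7) and (9),

$$\hat m_n(x)-\tfrac12\le P(x)+\|w\|\sqrt T\le\|w\|/16 .$$

Let $Z=m_n(x)-\hat m_n(x)$, and let $\sigma^2$ be its conditional variance. The label variances are at least $3/16$, which gives $\sigma^2\ge3\|w\|^2/16$ and $\mathbf EZ^4\le3\sigma^4$. By Hölder's inequality, $\mathbf EZ_-=\mathbf E|Z|/2\ge\sigma/(2\sqrt3)$. The Paley–Zygmund inequality for $Z_-$ now gives

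$$\mathbf P\{Z<-\|w\|/16\}\ge1/48\ge4^{-D}.\qquad\square$$

Next we construct nearly degenerate nodes. Unless stated otherwise, let

$$Q(u)=u_d\prod_{j=1}^{\ell-1}(1+u_d/j),\qquad v=e_d,$$

so that $Q(v)=\ell$. In one example with $\ell=1$ and $d\ge3$ we use instead $Q(u)=u_d-u_2$ and $v=e_d-e_2$, so that $Q(v)=2$. In both cases $Q$ vanishes on the $u_1$-axis and $\partial_dQ(0)=1$. Put $A_0=\{e_1,2e_1,\dots,(\ell+1)e_1\}$.

**Lemma 4.** *There is a finite set $A$ with $A_0\subset A\subset\{Q=0\}\setminus\{0\}$ and the following property. Fix $L$ with $A\cup\{v\}\subset S_{0,L/4}$. For all small $\theta>0$ and all $R\in\Pi$,*

$$\sup_{S_{0,2L}}R^2\le c\Big(\sum_{a\in A}R(a)^2+\theta^{-2}\sum_{a\in A_0\cup\{\theta e_d\}}R(a)^2\Big).$$

*Proof.* An element of $\Pi$ that vanishes on $\{Q=0\}\setminus\{0\}$ vanishes on $\ell$ distinct hyperplanes, so it is a multiple of $Q$. Since $\Pi$ has finite dimension, a finite subset $A\supset A_0$ already forces this. Hence $\max_A|R|+|\partial_dR(0)|$ is a norm on $\Pi$, equivalent to $\|R\|=\sup_{S_{0,2L}}|R|$.

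Interpolation along the $u_1$-axis gives $|R(0)|\le c\max_{A_0}|R|$. Taylor's formula gives

$$|\partial_dR(0)|\le\theta^{-1}(|R(\theta e_d)|+|R(0)|)+c\,\theta\|R\| .$$

For small $\theta$ the last term can be absorbed. $\square$

Finally we fix two smooth functions.

* The function $\psi$ equals $1$ near $0$ and is supported in a closed ball around $0$ that misses $A\cup\{v\}$.
* With $y=(3/4,\dots,3/4,1/2)$, the function $\chi$ satisfies $0\le\chi\le1/8$, equals $1/8$ on $S_{y,1/16}$, and vanishes outside $S_{y,1/8}$.

### 3.2 Proof of Theorem 1 a)

The bound $c\,n^{-\gamma^*}$ holds for every classifier by Theorem 4.1 of Audibert and Tsybakov (2007). Its proof uses sums of smooth bumps and a design with a density. Placed inside $[0,1]^d$, these distributions belong to $\mathcal P_{ac}$. It remains to treat $\gamma_1$ and $\gamma_2$.

**The regression functions.** Let $s>0$ be small. We use two sets of parameters:

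$$\text{type I: }\ t=s^{q_1},\ \beta=\tfrac1{16},\ W=s^\alpha;\qquad\text{type II: }\ t=\tfrac1{32},\ \beta=0,\ W=\tfrac12 .$$

In both cases $\theta=s^p/t$ tends to zero like a power of $s$. For type I we have $\theta^2W=t^\alpha$.

Let $\mathcal Z$ be a maximal $Ls$-separated subset of $F_0=[1/8,1/4]^{d-1}\times\{1/2\}$. Its size $J$ is of order $s^{1-d}$. For $z\in\mathcal Z$, call the points $z+sa$ with $a\in A\cup\{\theta e_d\}$ the *anchors* of $z$, and call $z+sv$ its *probe*. With $\Lambda(x)=t+\beta(x_d-z_d-s)$ and $\omega=2t/Q(v)$, define

$$g_0(x)=\Lambda(x)-\omega\,Q(\theta e_d)\sum_{z\in\mathcal Z}\psi\Big(\frac{x-z}s\Big),\qquad P(x)=\Lambda(x)-\omega\,Q\Big(\frac{x-z}s\Big).\tag{10}$$

Neither $\Lambda$ nor $P$ depends on the choice of $z\in\mathcal Z$.

The bumps have disjoint supports and height $O(s^p)$. Thus $m=\frac12+g_0\pm\chi$ satisfies (A3), and $|g_0|\le1/8$. Moreover,

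$$g_0=P\ \text{ at all anchors and at }y,\qquad g_0=t\ \text{ and }\ P=-t\ \text{ at all probes}.$$

At the anchors, $|g_0|\ge s/32$ for type I and $g_0\ge1/64$ for type II. At $y$ we have $|g_0\pm\chi|\ge1/16$.

**The design.** Spread mass $W$ equally over the anchors and mass $\eta\theta^2W$ equally over the probes, where $\eta>0$ is a small constant. Put the remaining mass at $y$.

To obtain a density, replace each atom by the uniform distribution on a ball around it, called its *cluster*. Choose the balls so small that:

* the nonzero values just listed change by at most a factor of two;
* $|g_0-P|\le t/n$ on the clusters of the anchors and of $y$;
* Lemma 4, rescaled, holds with twice the constant when each anchor is replaced by any point of its cluster.

For both signs the distribution satisfies (2), so it lies in $\mathcal P_{ac}$.

Choose $s$ by $ns^{2p+d-1}W=1$, and put $\nu=n\theta^2W/J$. Then $\nu t^2$ is of order one, and in particular $\nu\ge c$.

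**A good event.** Fix $x$ in the cluster of the probe of some $z_0\in\mathcal Z$. Each anchor cluster has an expected number of sample points of order $\nu/\theta^2$, which grows like a power of $n$. By Chernoff's bound, with probability tending to one, all anchor clusters receive at least half their expected number.

For $k\ge0$, count the sample points in the probe clusters of those $z$ with $\|z-z_0\|\le2^ks$. This count is binomial with mean at most $c\eta\nu2^{k(d-1)}$. By Chebyshev's inequality it exceeds $\eta^{1/3}\nu2^{k(d-1)}$ with probability at most $c\eta^{1/3}2^{-k(d-1)}$. These probabilities are summable because $d\ge2$.

For small $\eta$, all these bounds therefore hold together with probability at least $1/2$. On that event, simultaneously for all $h>0$, the sum $T$ in (9) satisfies

$$T\le c\,\eta^{1/3}t^2\nu J_h,\qquad J_h=\max\{1,\min(h,1)/s\}^{d-1}.\tag{11}$$

**Every bandwidth fails.** If $h<4Ls/b$, then (11) gives $T\le1/256$ for small $\eta$.

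Let $h\ge4Ls/b$. Take a $(d-1)$-dimensional cube $F\subset F_0$ that contains $z_0$ and has diameter $\min\{bh/2,1/8\}$. Let $\mathcal Z'$ consist of the points of $\mathcal Z$ within distance $Ls$ of $F$. Their anchor clusters lie in $S_{x,bh}$. The balls $S_{z,2Ls}$, $z\in\mathcal Z'$, cover the translate $F'=F+x-z_0$, which contains $x$.

For each $z\in\mathcal Z'$, the sample contains at least $c\nu/\theta^2$ disjoint sets with one point from each anchor cluster of $z$. By Lemma 4 and equivalence of norms for polynomials on a cube, every $R\in\Pi$ satisfies

$$\sum_iK_h(x,X_i)R(X_i)^2\ge c\,\nu\sum_{z\in\mathcal Z'}\sup_{S_{z,2Ls}}R^2\ge c\,\nu s^{1-d}\int_{F'}R^2\ge c\,\nu J_hR(x)^2 .$$

Thus $\lambda_h(x)\ge c\nu J_h$. Since $P(x)\le-t/2$, inequality (11) gives $T\le\lambda_h(x)P(x)^2$ for small $\eta$.

So (9) holds for every $h$. The two distributions have the same $\mu$, and $H_n$ depends only on $x$ and the design. By Lemma 3 with $g_1=\chi$, and by (1), the sum of their excess risks is at least $c\,t\,\eta\theta^2W$. For type I this is of order $s^{(1+\alpha)q_1}=n^{-\gamma_1}$. For type II it is of order $s^{2p}$, that is, $n^{-\gamma_2}$.

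If $H_n\le1/4$, then $\chi$ vanishes on the window, and Lemma 3 applies to each distribution separately. Hence $H_n$ may depend on the distribution and, by conditioning, on an independent sample. $\square$

### 3.3 Proof of Theorem 1 b)

Fix a small $\varepsilon>0$. The constants hidden in $O(\varepsilon)$ below depend only on $d$ and $p$. Put $r=n^{-\gamma_{\rm loc}}$, and use (6) with $\delta=r^{1/(1+\alpha)}$. The inequalities $\gamma_{\rm loc}\le\gamma^*,\gamma_1,\gamma_2$ read

$$n\delta^{2+\alpha+d/p}\ge1,\qquad n\delta^{2+\alpha+(d-1)/q_1}\ge1,\qquad nr^{1+(d-1)/(2p)}\ge1 .\tag{12}$$

Fix a level $t$ and put $\tau=tn^{-\varepsilon}$. If $\min_h\Delta_h(X)\le\tau^2$, then by (8) the conditional probability of an error larger than $t$ is at most $2\exp(-n^{2\varepsilon}/2)$.

For $i\le n+1$, call $X_i$ *bad* if $X_i\in\mathcal L_t$ and $\Delta_h(X_i)>\tau^2$ for every $h$ in the grid. Here $\Delta_h(X_i)$ is computed from the other $n$ points. There are $O(\log n)$ levels, so by exchangeability it suffices to prove

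$$\mathbf E\,\#\{\text{bad points}\}\le n^{1+O(\varepsilon)}\,r/t .\tag{13}$$

Let $s_0$ be the largest power of two not exceeding $(tn^{-2\varepsilon})^{1/p}$. The dyadic cubes of side $s_0$ that meet $\mathcal L_t$ will be called *roots*.

**Step 1: bad points in one cube.** Fix a power of two $L_0\ge2\sqrt d/b$. For a dyadic cube $I$ with side $|I|\in[n^{-2},s_0]$, put $h_I=L_0|I|$. Let $I^*$ be the concentric closed cube of side $(1+2L_0)|I|$. Every bad $X_i\in I$ satisfies

$$1+\lambda^{(i)}_{h_I}\le\tau^{-2}\big(2+h_I^{2p}N(I^*)\big).\tag{14}$$

By Lemma 1, the cube $I$ contains at most

$$c\,\tau^{-2}\big(1+|I|^{2p}N(I^*)\big)\tag{15}$$

bad points.

**Step 2: well-conditioned cubes.** Let $M\ge1+2L_0$ be a power of two, and split $I$ into $M^d$ congruent *children* $I'$. Each $I'^*$ lies in $I^*$, and also in $S_{x,bh_I}$ for every $x\in I$.

Within a fixed ball, the $u$-neighborhood of the zero set of a nonzero $P\in\Pi$ has volume at most $cu$ for $u\le1$ (Wongkew (1993)). Hence the zero set meets at most $c_2M^{d-1}$ of the cubes $I'^*$, where $c_2\ge1$ does not depend on $M$. Fix $M$ so large that $c_2\le M^{\varepsilon/2}$.

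Consider the $(\lfloor c_2M^{d-1}\rfloor+1)$-th smallest of the numbers $\min_{I'^*}|P|$. It is a continuous positive function on the compact set $\{P:\sup_I|P|=1\}$. By scaling, there is $\kappa>0$, independent of $I$ and $P$, such that

$$\min_{I'^*}|P|\ge\kappa\sup_I|P|\quad\text{for all but at most }c_2M^{d-1}\text{ children}.$$

This is a discrete Remez inequality in the spirit of Yomdin (2011).

Call a child *heavy* if $N(I'^*)\ge n^{-\varepsilon}N(I^*)$. Call $I$ *regular* if it has more than $c_2M^{d-1}$ heavy children. If $I$ is regular and $X_i\in I$, every $P$ with $P(X_i)=1$ satisfies $|P|\ge\kappa$ on $I'^*$ for some heavy child. Therefore

$$1+\lambda_{h_I}^{(i)}\ge b\kappa^2n^{-\varepsilon}N(I^*).$$

Since $h_I^{2p}/\tau^2\le cn^{-2\varepsilon}$, the last term in (14) can be absorbed into the left side. By Lemma 1, a regular cube contains at most $c\tau^{-2}$ bad points.

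**Step 3: a stopping argument.** Let $1/n\le s\le s_0$. Starting from a root, subdivide repeatedly and discard cubes without sample points. Stop at a cube when it is regular or has side at most $s$.

Along a branch, $N(I^*)$ does not increase, and it drops by a factor of $n^\varepsilon$ at each step to a child that is not heavy. A branch thus has at most $2/\varepsilon$ such steps. Each subdivided cube has at most $c_2M^{d-1}$ heavy children. The number of cubes at depth $j$ is therefore at most

$$(1+jM^d)^{2/\varepsilon}(c_2M^{d-1})^j .$$

Also $M^j\le Ms_0/s\le Mn$. It follows that each root has at most

$$n^\varepsilon(s_0/s)^{d-1}\tag{16}$$

leaves.

**Step 4: counting roots.** The *class* of a root $I$ is the least $G\in\{2^jt^{1-1/p}:j\ge0\}$ such that $\|\nabla g\|\le G$ on the box $I^*\cap[0,1]^d$. There are $O(\log n)$ classes. Put $\rho=G^{1/(p-1)}$, so that $t^{1/p}\le\rho\le c$. We claim that

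$$\#\{\text{roots of class }G\}\le n^{O(\varepsilon)}s_0^{1-d}/\rho .\tag{17}$$

Related one-dimensional estimates appear in Ghisi and Gobbino (2013).

If $G\le2t/s_0$, then $\rho\le n^{O(\varepsilon)}s_0$, and the trivial bound $s_0^{-d}$ suffices.

Let $G>2t/s_0$, and put $G'=G/(4\sqrt d)$. On the box we have $|g|\le c_3Gs_0$, and some $|\partial_ig|$ exceeds $2G'$ somewhere. There $\partial_ig$ is within $cs_0^{p-1}=o(G)$ of an element of $\Pi$. By Markov's inequality for polynomials, the box meets

$$V_i=\{|g|\le c_3Gs_0,\ |\partial_ig|\ge G'\}$$

in volume at least $cs_0^d$.

To bound the volume of $V_i$, cut each line parallel to $e_i$ into at most $c/\rho$ intervals, on each of which $\partial_ig$ is within $G'/4$ of a polynomial of degree at most $\ell$. The set where this polynomial has modulus at least $G'/2$ consists of boundedly many subintervals. On each of them $g$ is monotone with slope at least $G'/4$ in modulus, so $V_i$ occupies length at most $cs_0$. Hence $V_i$ has volume at most $cs_0/\rho$. The boxes have bounded overlap, and (17) follows.

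**Step 5: choice of the stopping scale.** Apply Step 3 with one deterministic $s$ to all roots of class $G$. The leaves that are not regular have a common side, so their cubes $I^*$ have bounded overlap.

If such a leaf meets $\mathcal L_t$, then $|g|\le2t+cGs$ on $I^*\cap[0,1]^d$. By Lemma 2, $g\ne0$ almost everywhere there. From (15), Step 2, (16), (17) and (2), the expected number of bad points in roots of class $G$ is at most

$$n^{O(\varepsilon)}t^{-2}\Big(\frac1{\rho s^{d-1}}+ns^{2p}(t+Gs)^\alpha\Big).\tag{18}$$

Take $s=\min\{s_0,s_1,s_2\}$, where

$$s_1=(rt^{1-\alpha})^{1/(2p)},\qquad s_2=(rt\rho^{-\alpha(p-1)})^{1/(2p+\alpha)}.$$

Since $t\ge r\ge1/n$ and $p>1$, we have $s\ge1/n$ for small $\varepsilon$. The second term in the bracket of (18) is at most $cnrt$.

Also $s_1\le t^{1/p}\le n^{O(\varepsilon)}s_0$. So (13) follows once we show

$$nrt\rho\,s_k^{d-1}\ge c\qquad(k=1,2).$$

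For $k=1$, replace $\rho$ by its lower bound $t^{1/p}$. The result is a constant times a power of $t$, with $t\in[\delta,1]$. Its values at the two endpoints are the first and third expressions in (12).

For $k=2$, the left side increases in $t$ for fixed $\rho$, so replace $t$ by $\delta$. The result is a constant times a power of $\rho$, with $\rho\in[\delta^{1/p},c]$. Its values at $\delta^{1/p}$ and at $1$ are the first and second expressions in (12).

This proves (13). As $\varepsilon$ is arbitrary, the assertion follows. $\square$

### 3.4 Proof of Theorem 2

Put $h_*=n^{-\gamma/B}$. Then $h_*^B=(nh_*^d)^{-(1+\alpha)/(2+\alpha)}=n^{-\gamma}$.

**Upper bound.** For a cell $I$, let $I^*$ now denote its $h$-neighborhood. We use (7), (8), Chebyshev's inequality and the inequality $\min\{1,a/\lambda\}\le(1+a)/(1+\lambda)$. For $X\in I$ and $t\le1$, they bound the conditional probability of an error larger than $t$ by

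$$c\,t^{-2}\,\frac{1+h^{2p}N(I^*)}{1+\lambda_h^{(n+1)}} .$$

The numerator is symmetric in $X_1,\dots,X_{n+1}$. Apply exchangeability and Lemma 1, and sum over the cells that meet $\mathcal L_t$. This gives

$$\mathbf P\{X\in\mathcal L_t,\ |m_n(X)-m(X)|>t\}\le\frac c{t^2}\Big(\frac1{nh^d}+h^{2p}\mu(U_t)\Big),\tag{19}$$

where $U_t$ is the $2h$-neighborhood of $\mathcal L_t$.

Since $g$ is Lipschitz, there is $c_4$ such that $\mu(U_t)\le ct^\alpha$ for $t\ge c_4h$. If $\mu$ has a density, Lemma 2 also gives

$$\mu(U_t)\le c(t+h)^\alpha\qquad\text{for }t\ge c_1(2h)^p.\tag{20}$$

Use (6) with $\delta=\max\{c_4h^q,(nh^d)^{-1/(2+\alpha)}\}$. We must bound $h^{2p}\sum_t\mu(U_t)/t$.

* Levels $t<c_4h$ occur only if $q>1$. On $\mathcal P$ they contribute at most $ch^{2p-q_0}=ch^{(1+\alpha)q_0}$. On $\mathcal P_{ac}$ they contribute at most $ch^{2p+\alpha-q_1}=ch^{(1+\alpha)q_1}$.
* Levels $t\ge c_4h$ contribute at most $ch^{2p}$ if $\alpha>1$. If $\alpha\le1$, they contribute at most $ch^{2p+\alpha-1}\log(1/h)\le ch^{(1+\alpha)q_1}$.

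Hence

$$\mathcal E(f_n)\le c\,h^B+c\,(nh^d)^{-(1+\alpha)/(2+\alpha)},$$

and we take $h=h_*$.

**Lower bound for $h\le h_*$.** Let $t=\eta(nh_*^d)^{-1/(2+\alpha)}$ and $g=t+\chi$. Put mass $t^\alpha$ uniformly on $[0,1/4]^d$ and the rest uniformly on $S_{y,1/16}$. This distribution lies in $\mathcal P_{ac}$.

For $x\in[0,1/4]^d$ and $P=0$ we have $\mathbf ET\le cnh^dt^{2+\alpha}\le c\eta^2$. For small $\eta$, Markov's inequality and Lemma 3 give $\mathcal E(f_n)\ge ct^{1+\alpha}$, which is of order $n^{-\gamma}$.

**Lower bound for $h>h_*$ on $\mathcal P_{ac}$.** Let $z$ be the center of a cell containing $(1/4,\dots,1/4,1/2)$. Take $s=ch$ so small that $S_{z,Ls}$ lies in this cell. Use the construction of Section 3.2 with this $s$, with $\mathcal Z=\{z\}$ and with $g=g_0+\chi$. Take type II if $B=2p$, and type I otherwise.

Then $t\theta^2W$ is of order $h^B$. In particular $\nu=n\theta^2W\ge cn^{1-\gamma}\to\infty$.

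For $x$ in the probe cluster, Lemma 4 gives $\lambda_h(x)\ge c\nu$ with probability tending to one. Also $\mathbf ET\le c\eta t^2\nu$. For small $\eta$, (9) therefore holds with probability at least $1/2$, and

$$\mathcal E(f_n)\ge c\eta h^B\ge c\eta n^{-\gamma}.$$

**Lower bound for $h>h_*$ on $\mathcal P$.** If $B=2p$, type II applies again. Let $B=(1+\alpha)q_0$. If $\ell=1$, then $d\ge3$, and we use the second choice of $Q$ and $v$. In all cases $Q(v)\ge2$.

With $z$ and $s$ as above, define $g=g_0$ and $P$ by (10), now with

$$t=s^{q_0}/16,\qquad\theta=s^p/t,\qquad\Lambda(x)=t(x_d-z_d)/s,\qquad\omega=t\theta/Q(\theta e_d).$$

Then (A3) holds and $g=P$ at all anchors. At the probe, $g=t$, and $P\le-t/2$ because $\omega/t\to1$. The new feature is that $g$ vanishes at the anchors belonging to $A_0\cup\{\theta e_d\}$. At every other anchor $g$ is a fixed multiple of $t$.

Give each of these other anchors mass $t^\alpha$, and give the probe mass $\eta t^\alpha$. Divide the remaining mass equally among the anchors belonging to $A_0\cup\{\theta e_d\}$. We keep the atoms as they are. The distribution lies in $\mathcal P$.

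We have $\theta^2\ge t^\alpha$ and $nt^\alpha\to\infty$. By Lemma 4, $\lambda_h\ge cnt^\alpha$ at the probe with probability tending to one, while $\mathbf ET\le c\eta nt^{2+\alpha}$. For small $\eta$, Lemma 3 gives

$$\mathcal E(f_n)\ge c\eta t^{1+\alpha}\ge c\eta n^{-\gamma}.\qquad\square$$

### 3.5 Proof of Theorem 3

Write $q=q_2$ and $h_*=n^{-1/(2q+d)}$. The claimed rate is $h_*^{q(1+\alpha)}$.

**Upper bound.** Let $h=h_*$. Each cell $I$ contains $D$ disjoint balls of radius $ch$ such that

$$\sup_I|P|\le c\max_j|P(x_j)|\qquad(P\in\Pi)$$

whenever one point $x_j$ is chosen from each ball. To find them, take small balls around a fixed unisolvent set and rescale.

Let $\Omega$ be the event that every such ball contains at least $cnh^d$ of $X_1,\dots,X_n$, and every $I^*$ contains at most $2n\mu(I^*)$ of them. By Chernoff's bound, $\mathbf P(\Omega^c)\le ch^{-d}e^{-cnh^d}$, which is negligible. On $\Omega$ we have $\lambda_h\ge cnh^d=ch^{-2q}$ everywhere.

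Use (6) with $\delta=c_5h^q$ and a large constant $c_5$. By (8) and (2), the events $|m_n-\hat m_n|>t/2$ contribute at most

$$c\sum_tt^{1+\alpha}\exp(-ct^2h^{-2q})\le c\,h^{q(1+\alpha)}.$$

It remains to treat the events $|\hat m_n-m|>t/2$.

If $q=q_1$, use $1/\lambda_h\le2/(1+\lambda_h)$ on $\Omega$. The argument for (19) bounds the probability at level $t$ by $ct^{-2}h^{2p}\mu(U_t)$. As in Section 3.4, the total contribution is at most $ch^{(1+\alpha)q_1}$.

If $q=p-(d-\alpha)/2>q_1$, then (8) and (20) give, on $\Omega$ and for $x\in\mathcal L_t$,

$$|\hat m_n(x)-m(x)|^2\le c\,h^{2p-d}(t+h)^\alpha\le c\,(h^{2q}+h^{2q-2}t^2)\le t^2/4 .$$

So these events do not occur.

**Lower bound for $h>h_*$.** Use the type I configuration of Section 3.4, with one center and $s=ch$, and make three changes:

* take $t=\eta s^q$, still with $\theta=s^p/t$ and $W=s^\alpha$;
* take $g=g_0$;
* give the probe mass $t^\alpha$, and spread the remaining mass uniformly on $[0,1]^d$.

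Since $\partial_dg\ge1/32$ and $\alpha\le1$, the distribution lies in $\mathcal P_+$. The definition of $q_2$ gives

$$\theta^2W=\eta^{-2}s^{2p-2q+\alpha}\ge\eta^{-2}\max\{s^d,t^\alpha\}.$$

In particular $\nu=n\theta^2W\to\infty$. For $x$ in the probe cluster, $\lambda_h(x)\ge c\nu$ with probability tending to one.

On the window $|g_0-P|\le ct$. Therefore $\mathbf ET\le cnt^2(s^d+t^\alpha)\le c\eta^2t^2\nu$. For small $\eta$, Lemma 3 yields $\mathcal E(f_n)\ge ct^{1+\alpha}$, as required.

**Lower bound for $h\le h_*$.** Put $t=\eta h_*^q$, so that $nt^2h_*^d=\eta^2$.

Suppose first that $\alpha q\ge1$. Let $g(x)=(x_d-1/2)/4$. Put mass $t^\alpha$ uniformly on the slab $\{t\le g\le2t\}$ and the rest uniformly on $[0,1]^d$. For $x$ in the slab take $P=g-g(x)$. Since $t^\alpha\le h_*$,

$$\mathbf ET\le cnt^2(h^d+t^\alpha h^{d-1})\le c\eta^2 .$$

Suppose next that $\alpha q<1$. Then $\alpha q_1<1$, so $2p\alpha<2+\alpha-\alpha^2\le9/4$, and hence $p<d/\alpha$. Let $\mu$ be uniform and $g(x)=\frac14(\|x\|/\sqrt d)^{d/\alpha}$. Conditions (A1) and (A3) hold.

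Consider the points $x$ with $t^{\alpha/d}\le\|x\|\le2t^{\alpha/d}$. They have mass of order $t^\alpha$, and $g(x)$ is of order $t$. Since $h\le t^{\alpha/d}$ for large $n$, we have $g\le ct$ on their windows. Thus $P=0$ gives $\mathbf ET\le c\eta^2$.

In both cases Lemma 3 yields $\mathcal E(f_n)\ge ct^{1+\alpha}$ for small $\eta$. $\square$

### 3.6 Proof of Theorem 4

Feasible weights form a stable local polynomial reproduction in the sense of Wendland (2005). By Taylor's formula their bias is at most $c\Gamma h^p$. Let $V(x)$ be the minimal value of $\sum w_i^2$, with $V(x)=\infty$ if there are no feasible weights. For $t\ge\delta:=2c\Gamma h^p$, Hoeffding's inequality bounds the conditional probability of an error larger than $t$ by $2\exp(-t^2/(2V(X)))$.

Every finite set of points has a subset of at most $D$ points with the following property: on $\Pi$, evaluation at any point of the set is a combination of the evaluations at the subset, with coefficients in $[-1,1]$. To see this, take a basis of maximal determinant in the span of the evaluations and use Cramer's rule. This is the barycentric spanner of Awerbuch and Kleinberg (2008).

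For $1\le k\le n$, form $k$ disjoint blocks of $\lfloor n/k\rfloor$ observations. Say that a block *succeeds* if evaluation at $X$ is such a combination of at most $D$ of its points in the cube of $X$. By exchangeability, a block fails with probability at most $ck/(nh^d)$.

If at least half of the blocks succeed, the average of their weights is feasible for $\Gamma\ge D$, and it gives $V(X)\le2D/k$. By Markov's inequality,

$$\mathbf P\{1/V(X)<u\}\le\frac{c(1+u)}{nh^d}\qquad(u>0).$$

Integration gives $\mathbf P\{|\tilde m_n(X)-m(X)|>t\}\le c/(nh^dt^2)$ for $\delta\le t\le1$. By (6), the excess risk is at most $ch^{p(1+\alpha)}+c/(nh^{d+p})$. This proves the first assertion.

On $\mathcal P_+$, the event $\Omega$ of Section 3.5 provides in every cube at least $cnh^d$ disjoint $D$-tuples whose interpolation weights are bounded in terms of $d$ and $\ell$. For large $\Gamma$ their average is feasible, so $V\le c/(nh^d)$. With $nh^d=h^{-2p}$, (6) and (2) bound the excess risk by

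$$c\,\delta^{1+\alpha}+c\sum_tt^{1+\alpha}e^{-ct^2h^{-2p}}+c\,\mathbf P(\Omega^c)\le c\,h^{p(1+\alpha)}.\qquad\square$$

## References

[1] Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics* **35**, 608–633.

[2] Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* **74**, 97–114.

[3] Blaschzyk, I. and Steinwart, I. (2018). Improved classification rates under refined margin conditions. *Electronic Journal of Statistics* **12**, 793–823.

[4] Chaudhuri, K. and Dasgupta, S. (2014). Rates of convergence for nearest neighbor classification. *Advances in Neural Information Processing Systems* **27**.

[5] Csáji, B. Cs., Györfi, L., Tamás, A. and Walk, H. (2023). On rate-optimal partitioning classification from observable and from privatised data. arXiv:2312.14889.

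[6] Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition.* Springer.

[7] Fan, J. (1992). Design-adaptive nonparametric regression. *Journal of the American Statistical Association* **87**, 998–1004.

[8] Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences* **64**, 76–102.

[9] Gadat, S., Klein, T. and Marteau, C. (2016). Classification in general finite dimensional spaces with the k-nearest neighbor rule. *Annals of Statistics* **44**, 982–1009.

[10] Ghisi, M. and Gobbino, M. (2013). Higher order Glaeser inequalities and optimal regularity of roots of real functions. *Annali della Scuola Normale Superiore di Pisa* **12**, 1001–1021.

[11] Kohler, M. and Krzyżak, A. (2007). On the rate of convergence of local averaging plug-in classification rules under a margin condition. *IEEE Transactions on Information Theory* **53**, 1735–1742.

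[12] Mairhuber, J. C. (1956). On Haar's theorem concerning Chebychev approximation problems having unique solutions. *Proceedings of the American Mathematical Society* **7**, 609–615.

[13] Seifert, B. and Gasser, T. (1996). Finite-sample variance of local polynomials: analysis and solutions. *Journal of the American Statistical Association* **91**, 267–275.

[14] Wendland, H. (2005). *Scattered Data Approximation.* Cambridge University Press.

[15] Wongkew, R. (1993). Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific Journal of Mathematics* **159**, 177–184.

[16] Yomdin, Y. (2011). Remez-type inequality for discrete sets. *Israel Journal of Mathematics* **186**, 45–60.

[17] Zhao, P. and Lai, L. (2021). Minimax rate optimal adaptive nearest neighbor classification and regression. *IEEE Transactions on Information Theory* **67**, 3155–3182.
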